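# How Much Noise Can Order-Constrained Debiasing Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Stelmakh, Wei and Shah correct course ratings for the effect of grades by regularized least squares under an ordering constraint. Their guarantees cover bias without noise and noise without bias. We study the same estimator, in their Gaussian model, when both are present. Take $d\ge4$ courses, bias level $\sigma$ and noise level $\eta$, and let the class size tend to infinity. With the best regularization, the worst-case squared error over partial orderings is of order $\min\{\sigma^2,d^2\eta^2\}$, up to a logarithm of $\sigma/(d\eta)$. The error is therefore $o(\sigma^2)$ under every ordering if and only if $\eta=o(\sigma/d)$. When $d$ and $d\eta/\sigma$ both diverge, it tends to $\sigma^2$, which the sample mean already guarantees. We also show that if every course awards every grade, cross-validation on increasingly fine grids is consistent for two grades, while three grades can make every choice of regularization inconsistent.

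## 1 Introduction

A student's rating of a course depends partly on the grade the student received. An author's rating of a review depends partly on whether the paper was accepted. In both cases the organizer knows these outcomes and may try to undo their effect.

Wang, Stelmakh, Wei and Shah [1] encode the outcomes as a partial ordering on the raters' biases. They fit the qualities and biases jointly by least squares, with a ridge penalty of weight $\lambda$ on the biases. For several classes of orderings, they prove that $\lambda=0$ is consistent when there is no noise. For narrower classes, they prove that their cross-validation succeeds when either the noise or the bias is absent. Their experiments suggest that the method also works between these extremes, and they leave that case open.

We ask how far the guarantees extend. In the worst case, they extend to noise of order $\sigma/d$ and no further. The estimator can misjudge each of $d$ consecutive comparisons between courses by about $\eta$, and these errors add up.

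### 1.1 Our contributions

All results concern the estimator of [1] in the Gaussian model of Section 2.

We first prove a finite-sample error bound for every partial ordering, valid when $\eta^2/\sigma^2\le\lambda\le d^{-2}$ (Section 4.1). We then show that, for $d\ge4$ and large classes, no choice of $\lambda$ improves its worst case by more than a logarithmic factor, even a choice made with knowledge of the true qualities (Section 4.2). In our examples every course awards every grade to a constant fraction of its students. This is a condition under which [1] proves all of its consistency guarantees.

Under that condition, we also find how many grades it takes to break consistency: two never do, and three can (Section 4.3). Finally, we give a two-course ordering on which cross-validation selects the sample mean even without noise (Section 4.4).

### 1.2 Related work

The closest work is [1]. To our knowledge, no earlier upper or lower bound covers this estimator when bias and noise are both present.

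Regarding the model, the estimator combines isotonic regression [2] with a linear term. The theory of partially linear isotonic regression [3, 4] assumes a fixed monotone function of an observed covariate. Here students with equal grades have separate biases, which can absorb noise. The resulting inconsistency is an incidental-parameter effect in the sense of Neyman and Scott [5].

Regarding technique, our upper bound uses two existing ideas. One is Gaussian integration by parts, applied to shape-restricted regression by Meyer and Woodroofe [6]. We integrate over the bias, whose boundary terms have a favorable sign. The other is the pair of perturbations $X-\psi(X-B)$ and $B+\psi(X-B)$, familiar from the work of Bénilan and Crandall [7].

## 2 Problem formulation

There are $d$ courses with $n$ students each, and $N=nd$. (We follow the full paper [1]. The accompanying talk exchanges the letters $n$ and $d$.) Student $j$ of course $i$ reports
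$$Y_{ij}=x_i^*+B_{ij}+\eta Z_{ij}.$$
A known partial ordering on the students defines the cone
$$K=\{b\in\mathbb R^N: b_u\le b_v\text{ whenever }u\preceq v\}.$$
The bias $B$ consists of $N$ independent $\mathcal N(0,\sigma^2)$ values, arranged according to a uniformly random linear extension of the ordering. Equivalently, $B$ is $\mathcal N(0,\sigma^2I)$ conditioned on $K$. The $Z_{ij}$ are independent standard normals, independent of $B$. Throughout, $\sigma>0$.

A **grading scheme** specifies finitely many grades and proportions $p_{ik}$ that do not depend on $n$. Course $i$ gives grade $k$ to $np_{ik}+O(1)$ students, and $u\prec v$ when $v$ has a strictly higher grade. The scheme is **positive** if every $p_{ik}>0$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Constants $c,C>0$ are universal unless subscripted.

## 3 The estimator

Let $A:\mathbb R^d\to\mathbb R^N$ copy each course's coordinate to its students. The estimator of [1] is
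$$(\hat x^{(\lambda)},\hat B^{(\lambda)})\in\operatorname*{argmin}_{x\in\mathbb R^d,\ b\in K}\ \|Y-Ax-b\|^2+\lambda\|b\|^2. \tag{1}$$
At $\lambda=0$, ties are broken by minimizing $\|b\|$. At $\lambda=\infty$, the estimator is the sample mean. Its error is
$$\operatorname{err}(\lambda)=\tfrac1d\|\hat x^{(\lambda)}-x^*\|^2 .$$

The cross-validation algorithm of [1] selects $\lambda_{\rm cv}$ from a finite set $\Lambda$ as follows. We take $n$ even when discussing it.

1. Sort each course by a uniformly random linear extension and pair consecutive students. A fair coin sends one member of each pair to training and the other to validation.
2. For each $\lambda\in\Lambda$, solve (1) on the training students.
3. Give each validation student the fitted bias of the nearest training student in a linear extension, averaging ties. Average this value over all linear extensions.
4. Choose the $\lambda$ with the smallest squared validation error.

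## 4 Theoretical results

Proofs are in the appendices.

### 4.1 Small noise is tolerated under every ordering

**Theorem 1.** *Let $\lambda>0$ satisfy $\eta^2/\sigma^2\le\lambda\le d^{-2}$. For every $n$, $d$ and partial ordering,*
$$\mathbb E\operatorname{err}(\lambda)\le C\sigma^2\left(d^2\lambda\log\frac{e}{d^2\lambda}+\frac1n\sqrt{\frac d\lambda}\right).$$

Using the theorem requires only an upper bound on $\eta/\sigma$. When $\eta=0$ and $d$ is fixed, the choice $\lambda=n^{-2/3}/d$ is consistent uniformly over all partial orderings.

### 4.2 No choice of $\lambda$ tolerates more

**Theorem 2.** *Let $\eta>0$.*

*(a) For every $d\ge4$ there is a positive grading scheme such that, with probability tending to one as $n\to\infty$,*
$$\inf_{\lambda\in[0,\infty]}\operatorname{err}(\lambda)\ge c\min\{\sigma^2,d^2\eta^2\}.$$

*(b) For every $\delta>0$ there is an $M$ such that, if $d\ge M$ and $d\eta\ge M\sigma$, the right side can be replaced by $(1-\delta)\sigma^2$.*

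The schemes depend on $d$ and $\eta/\sigma$, and in (b) on $\delta$. They may have many grades and small proportions.

The construction mixes coarsely and finely graded courses. In coarse courses, the fit absorbs noise by pushing the biases of adjacent courses apart, and preventing this requires a large $\lambda$. In fine courses the noise averages out, so the same penalty pulls the fitted biases too close together.

The qualities remain estimable in these examples. Biases within a grade are exchangeable, so comparing courses within one grade estimates $x_i^*-x_{i'}^*$ with mean squared error $O(1/n)$. The grand mean estimates the average quality at the same rate.

To combine the two theorems, define
$$\mathcal E=\limsup_{n\to\infty}\ \sup_{\text{orderings}}\ \mathbb E\inf_\lambda\operatorname{err}(\lambda),\qquad \kappa=\frac{d\eta}{\sigma}.$$

**Corollary 3.** *Let $d\ge4$ and $\eta>0$. Then*
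$$c\kappa^2\le\frac{\mathcal E}{\sigma^2}\le C\kappa^2\log\frac e\kappa\quad(\kappa\le1),\qquad\quad c\le\frac{\mathcal E}{\sigma^2}\le1\quad(\kappa\ge1).$$
*In particular, $\mathcal E/\sigma^2\to0$ if and only if $\kappa\to0$. Moreover, $\mathcal E/\sigma^2\to1$ when $d,\kappa\to\infty$.*

The lower bounds are Theorem 2. The upper bounds follow from Theorem 1 with $\lambda=\eta^2/\sigma^2$, and from $\mathbb E\operatorname{err}(\infty)\le\sigma^2+\eta^2/n$.

### 4.3 Two grades versus three

**Theorem 4.** *Fix any $\sigma,\eta>0$.*

*(a) Fix $d$ and a positive scheme with two grades. Suppose the candidate sets $\Lambda_n$ become dense, meaning that every $\lambda\in(0,\infty)$ is a limit of points $\lambda_n\in\Lambda_n$. Then $\operatorname{err}(\lambda_{\rm cv})\to0$ in probability.*

*(b) There are a positive scheme with two courses and three grades, and a $\rho>0$, such that $\mathbb P(\inf_\lambda\operatorname{err}(\lambda)\ge\rho)\to1$.*

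Part (a) covers binary outcomes, such as acceptance and rejection, at every positive noise level.

### 4.4 Cross-validation can miss a good $\lambda$

**Theorem 5.** *Let $d=2$, with constraints $B_{1j}\le B_{2j}$ for $j\in[n]$. For every $\eta\ge0$ and every fixed finite $\Lambda$ containing $\infty$, we have $\mathbb P(\lambda_{\rm cv}=\infty)\to1$. Consequently, $\operatorname{err}(\lambda_{\rm cv})\to\sigma^2/\pi$ in probability.*

Thus the noiseless cross-validation guarantee of [1] does not extend to all orderings, although Theorem 1 shows that a good $\lambda$ exists.

## 5 Discussion

The threshold $\eta\asymp\sigma/d$ is sharp, but a factor $\log(e/\kappa)$ separates our bounds below it. We do not know whether this factor is necessary. We also do not give a data-driven rule that attains Theorem 1 without a bound on $\eta/\sigma$. Our lower bounds apply to the family (1), not to all estimators. They show that consistency on all positive schemes requires changing the objective, since no improvement in tuning can provide it.

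## Appendix A. Preliminaries

By scaling, take $\sigma=1$. Let $\Pi$ be the projection onto $K$. It is order preserving and commutes with adding constants, so it is nonexpansive in the supremum norm [2]. Set
$$W=B+\eta Z,\quad a=x^*-\hat x^{(\lambda)},\quad y=W+Aa,\quad X=\Pi y,\quad R=y-X.$$
Since $K$ is a cone, $\hat B=X/(1+\lambda)$. Minimizing (1) over $b$ shows that $a$ minimizes
$$\frac{1-\omega}N\operatorname{dist}^2(W+Aa,K)+\frac\omega N\|W+Aa\|^2,\qquad \omega=\frac\lambda{1+\lambda}\in[0,1]. \tag{2}$$
For finite $\lambda$, stationarity gives
$$A^\top(R+\lambda y)=0. \tag{3}$$

## Appendix B. Proof of Theorem 1

Put $\tau=\sqrt\lambda$, so that $\eta\le\tau\le1$, and fix $t\ge1$. We test (3) against a function that is almost flat near each $a_i$ and has slope one elsewhere. Define $\psi=\psi_a$ by
$$\psi(0)=0,\qquad \psi'(s)=\min_i g(s-a_i),\qquad g(s)=\min\{1,e^{t|s|/\tau-3t^2}\}.$$
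Then $0<\psi'\le1$ and $|\psi''|\le(t/\tau)\psi'$ almost everywhere. The set $\{\psi'<1\}$ has length at most $6dt\tau$, and $g$ has total variation at most 2. Hence
$$|\psi(s)-s|\le6dt\tau,\qquad |\psi_a(s)-\psi_{a'}(s)|\le2\|a-a'\|_1. \tag{4}$$
We apply $\psi$ coordinatewise and write $D=X-B$.

**Step 1: two feasible perturbations.** The maps $(x,b)\mapsto x-\psi(x-b)$ and $(x,b)\mapsto b+\psi(x-b)$ are nondecreasing in each argument. Therefore $X-\psi(D)$ and $B+\psi(D)$ both lie in $K$. The first inclusion and the projection inequality give
$$\langle R,\psi(D)\rangle\ge0. \tag{5}$$

If $V:K\to K$ is Lipschitz, its outward normal component is nonpositive on every facet of $K$. The divergence theorem then gives $\mathbb E\langle B,V(B)\rangle\ge\mathbb E\operatorname{div}V(B)$. Apply this, conditionally on $Z$, to $V=B+\psi(D)$, which is Lipschitz by Step 2. Since $\mathbb E\|B\|^2=N$, we obtain
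$$\mathbb E\langle B,\psi(D)\rangle\ge\mathbb E\operatorname{div}_B\psi(D). \tag{6}$$

**Step 2: the divergence.** Let $P$ project onto the range of $A$, and let $P^\perp=I-P$. Then $\hat B$ minimizes $\|P^\perp(W-b)\|^2+\lambda\|b\|^2$ over $K$, and $Aa=P(\hat B-W)$. Adding the optimality inequalities for two inputs gives
$$\|P^\perp\Delta\hat B\|^2+\lambda\|\Delta\hat B\|^2\le\langle\Delta W,P^\perp\Delta\hat B\rangle .$$
Thus $\|\Delta\hat B\|\le\|\Delta W\|/(2\tau)$, and each $a_i$ is Lipschitz in $B$ with constant $2/(\tau\sqrt n)$. By Cauchy–Schwarz, almost everywhere,
$$\sum_v\|\partial a/\partial B_v\|_1\le2d^{3/2}/\tau.$$

Increase one coordinate $B_v$ by $h$. With $a$ frozen, $X_v$ does not decrease, so $\psi(D_v)$ falls by at most $\psi'(D_v)h+o(h)$. Updating $a$ changes $D_v$ by at most $\|\Delta a\|_\infty$, and changes $\psi$ by at most $2\|\Delta a\|_1$. Therefore
$$\operatorname{div}_B\psi(D)\ge-\sum_v\psi'(D_v)-6d^{3/2}/\tau. \tag{7}$$

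**Step 3: reduction to one coordinate.** Let $q=\psi(Aa)-\psi(D)$. Since $\psi(Aa)$ is constant on courses, (3) gives
$$\lambda\langle Aa+\eta Z,\psi(Aa)\rangle=-\langle R+\lambda B,\ q+\psi(D)\rangle.$$
Using (5)–(7),
$$\lambda\,\mathbb E\langle Aa+\eta Z,\psi(Aa)\rangle\le\sum_v\mathbb E T_v+\frac{6\lambda d^{3/2}}\tau, \tag{8}$$
where $T_v=\lambda\psi'(D_v)-(R_v+\lambda B_v)q_v$.

Write $\delta=Aa-D$, so that $R=\delta+\eta Z$ and $\delta_vq_v=|\delta_v||q_v|$. Put $u=|\delta_v|/\tau$. The definition of $\psi$ gives
$$\psi'(D_v)\le e^{-3t^2}+\frac t\tau|q_v|,\qquad |q_v|\le\frac\tau t e^{tu-3t^2}.$$
With $\Xi_v=|Z_v|+|B_v|+t$, it follows that
$$T_v\le\lambda e^{-3t^2}+\tau|q_v|(\Xi_v-u)\le\lambda e^{-3t^2}\left(1+e^{t\Xi_v}\right).$$
The last step uses $t(\Xi_v-u)\le e^{t(\Xi_v-u)}$ and $t\ge1$.

The entries of $B$ are a rearrangement of independent standard normals, so $N^{-1}\sum_v\mathbb Ee^{t\Xi_v}\le4e^{2t^2}$. Let $\bar Z$ be the vector of course means of $Z$. Dividing (8) by $\lambda N$ gives
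$$\frac1d\,\mathbb E\langle a+\eta\bar Z,\psi(a)\rangle\le5e^{-t^2}+\frac{6\sqrt d}{n\tau}.$$

**Step 4: conclusion.** We have
$$\langle a+\eta\bar Z,\psi(a)\rangle\ge\tfrac12\|a\|^2-\tfrac32\left(\eta^2\|\bar Z\|^2+\|a-\psi(a)\|^2\right).$$
Together with (4), this gives
$$\frac1d\,\mathbb E\|a\|^2\le C\left(e^{-t^2}+d^2t^2\lambda+\frac{\sqrt d}{n\tau}\right).$$
Take $t^2=\log(e/(d^2\lambda))$. ∎

## Appendix C. The population problem

Let $U$ be uniform on $(0,1)$ and let $Z$ be an independent standard normal. Put $Q=\Phi^{-1}$ and $W=Q(U)+\eta Z$. A grading scheme corresponds to a partition of $(0,1)$ into intervals, the grades, together with a course label $I$. The label is uniform on $[d]$ and is independent of $(U,Z)$ given the grade.

Let $\mathcal K\subset L^2$ be the closed convex cone of variables whose essential supremum on each grade is at most their essential infimum on the next. Define
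$$J_\omega(a)=(1-\omega)\operatorname{dist}^2(W+a_I,\mathcal K)+\omega\,\mathbb E(W+a_I)^2 .$$
Say that $J$ **avoids** $\rho$ if no $J_\omega$, $\omega\in[0,1]$, has a minimizer with $\|a\|^2\le\rho d$.

**Lemma 6.** *For a fixed scheme, (2) converges to $J_\omega(a)$ in probability, uniformly on compact sets of $(\omega,a)$. If a locally uniform limit of such objectives avoids $\rho$, then so do all but finitely many of them. In particular, if $J$ avoids $\rho$, then $\mathbb P(\inf_\lambda\operatorname{err}(\lambda)\ge\rho)\to1$.*

*Proof.* In both the sample and the population, projection clips grade $k$ to an interval $[t_{k-1},t_k]$, with the ordered thresholds chosen optimally and the two outer endpoints infinite. For bounded $a$, the optimal inner thresholds are bounded in probability. Otherwise the lowest or highest grade would cost more than setting all inner thresholds to zero.

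For fixed $a$ and thresholds, the empirical cost converges by the law of large numbers, since courses receive uniformly random subsets of each grade's biases. The cost is convex in $a$ and the thresholds, so convergence is locally uniform. This proves the first claim.

For the second, any sequence of minimizers in the ball has a subsequence along which $(\omega,a)$ converges, and the limit minimizes the limiting objective. The last claim follows by passing to almost surely convergent subsequences. ∎

As before, put $y=W+a_I$, let $X$ be its projection, and let $R=y-X$. Then $\mathbb E[RV]\le0$ for $V\in\mathcal K$, with equality for $V=X$ and for constants. Define
$$F(u)=\mathbb E[R\,\mathbf 1\{U<u\}].$$
Suppose $u$ separates adjacent grades $G^-$ and $G^+$, and $t$ separates their fitted values. Then
$$F(u)\ge\max\left\{\mathbb E[(y-t)_+\mathbf 1_{G^-}],\ \mathbb E[(t-y)_+\mathbf 1_{G^+}]\right\}. \tag{9}$$
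To see this, let $S=G^-\cap\{y>t\}$. The variable $\mathbf 1_S-\mathbf 1\{U<u\}$ lies in $\mathcal K$, so $F(u)\ge\mathbb E[R\mathbf 1_S]$, and $R\ge y-t$ on $S$. The other bound is symmetric.

## Appendix D. Proof of Theorem 2

### D.1 Construction

Let course $i$ occupy $U\in((i-1)/d,i/d)$. Declare an initial segment of the courses **fine** and the rest **coarse**. Each coarse course is a single grade. Each fine course is cut into $2^m$ equal grades.

As $m\to\infty$, the cones decrease to their intersection $\mathcal K_\infty$. On the fine region, its members are nondecreasing functions of $U$ alone. Distances to nested closed convex sets in a Hilbert space converge to the distance to their nonempty intersection. The distances here are uniformly Lipschitz in $a$, so the objectives converge locally uniformly.

For fixed $m$, make the scheme positive by replacing $I$, with probability $\alpha$, by an independent uniform course. This changes $a_I$ by at most $2\sqrt\alpha\|a\|_\infty$ in $L^2$, so the objectives again converge locally uniformly as $\alpha\to0$.

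By Lemma 6, it suffices to bound the minimizers for $\mathcal K_\infty$ with $\alpha=0$. We then choose $m$ large and $\alpha$ small.

### D.2 Adjacent courses

Let $a$ be a minimizer. Write $\mu_i=\mathbb E[W\mid I=i]$, $b_i=\mu_i+a_i$ and $F_k=F(k/d)$. If $\omega=1$, then $b=0$. Otherwise, stationarity says $\mathbb E[R\mid I=i]=-\lambda b_i$. Hence
$$\mathbb E[X\mid I=i]=(1+\lambda)b_i,\qquad F_k=\frac\lambda d\sum_{i>k}b_i=\lambda\Big(\phi(Q(k/d))+\frac1d\sum_{i>k}a_i\Big). \tag{10}$$
In particular, $b$ is nondecreasing, and $F_k$ is concave in $k$ with $F_0=F_d=0$.

**Lemma 7.** *Suppose $\omega<1$, $0<h\le1/d$, and $Q'\le L$ within distance $h$ of $k/d$.*

*(i) If courses $k$ and $k+1$ are coarse, $h\le\eta$ and $a_{k+1}-a_k\le\eta$, then $F_k\ge c_Lh\eta$.*

*(ii) If both are fine and $F_k>Lh^2/2$, then $X$ is constant on $(k/d-h,k/d+h)$, and $a_{k+1}-a_k\le-h$.*

*Proof.* (i) Apply (9). If $t\le Q(k/d)+a_k$, then $y-t\ge\eta(Z-L)$ on the interval of length $h$ below $k/d$. Otherwise, $t-y\ge\eta(-Z-L-1)$ on the interval of length $h$ above it. In either case $F_k\ge h\eta\,\mathbb E(Z-L-1)_+$.

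(ii) On the fine region, $F\ge0$ because $-\mathbf 1\{U<u\}\in\mathcal K_\infty$. Within a fine course $i$, we have $F'=Q+a_i-X$.

Take continuity points $u<u'$ of $X$ in the fine region, and let $X_1=X(\min\{\max\{U,u\},u'\})$. Both $X_1$ and $X-X_1$ lie in $\mathcal K_\infty$, so
$$0=\mathbb E[RX_1]=-\int_u^{u'}F\,\mathrm dX.$$
Thus $F$ vanishes on the support of the measure $\mathrm dX$.

At a support point $u$ interior to course $i$, the function $F$ has a minimum. Its one-sided derivatives give $X(u+)\le Q(u)+a_i\le X(u-)$. So $X$ is continuous at $u$ and equals $Q(u)+a_i$. Since $X$ is locally constant off the support, $\mathrm dX\le\mathrm dQ$ inside each fine course.

Because $F_k>0$, the point $k/d$ is outside the support. Suppose the nearest support point $u$ were at distance less than $h$. Then $F'=Q-Q(u)$ between the two points, giving $F_k\le Lh^2/2$, a contradiction. This proves that $X$ is constant on the stated interval.

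Finally, let $T(u)=(1-|du-k|)_+$. Integration by parts, (10) and $Q'\ge1$ give
$$b_{k+1}-b_k\le(1+\lambda)(b_{k+1}-b_k)=\int T\,\mathrm dX\le\int T\,\mathrm dQ-h=\mu_{k+1}-\mu_k-h.\qquad∎$$

We also use an elementary fact: if $\ell$ consecutive increments of $a$ have the same sign and magnitude at least $h$, then $\|a\|^2\ge c\ell^3h^2$.

### D.3 Part (a)

Make the first $\lfloor d/2\rfloor$ courses fine. Call a boundary $k$ *central* if $k/d\in[1/5,4/5]$. For $d\ge4$, there are at least $cd$ consecutive central boundaries between two fine courses, and at least $cd$ between two coarse courses. Put $h_0=\min\{\eta,1/(2d)\}$. Within $h_0$ of any central boundary, $Q'$ is bounded by a universal constant.

We may assume $\|a\|^2\le d/100$, so that $|d^{-1}\sum_{i>k}a_i|\le0.1$. At central boundaries, $0.27\le\phi(Q(k/d))\le0.4$. This excludes $b=0$, so $\omega<1$. By (10),
$$\lambda/6\le F_k\le\lambda/2\qquad\text{for every central }k. \tag{11}$$

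If every central coarse boundary has $a_{k+1}-a_k>\eta$, then $\|a\|^2/d\ge cd^2\eta^2$.

Otherwise, Lemma 7(i) and (11) give $F_k\ge ch_0^2$ at every central boundary. Lemma 7(ii), with $h$ a small constant multiple of $h_0$, then gives $a_{k+1}-a_k\le-ch_0$ at every central fine boundary. Hence $\|a\|^2/d\ge cd^2h_0^2$.

In all cases, $\|a\|^2/d\ge c\min\{1,d^2\eta^2\}$. ∎

### D.4 Part (b)

Choose $\epsilon>0$ so small that
$$\min_\beta\int_\epsilon^{1-2\epsilon}(Q(u)-\beta)^2\,\mathrm du>1-\delta/2.$$
Make the courses $i\le(1-2\epsilon)d$ fine, and take $d$ and $d\eta$ large in terms of $\epsilon$ and $\delta$. We may assume $\|a\|^2\le d$. We claim that $b$ is constant over the courses contained in $[\epsilon,1-2\epsilon]$. This is immediate if $\omega=1$, so let $\omega<1$.

Some coarse boundary with $k/d\le1-\epsilon$ has $a_{k+1}-a_k\le\eta$. Otherwise $\|a\|^2/d\ge c\epsilon^3d^2\eta^2>1$. At that boundary, Lemma 7(i) with $h=1/d$ gives $F_k\ge c_\epsilon\eta/d$. By concavity,
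$$F_j\ge\epsilon c_\epsilon\eta/d\qquad\text{whenever }j/d\in[\epsilon,1-\epsilon].$$
For large $d\eta$, this exceeds the threshold $L_\epsilon/(2d^2)$ of Lemma 7(ii) with $h=1/d$. So $X$ is constant across each pair of adjacent fine courses in this range, and (10) proves the claim.

Since $a=b-\mu$, our choice of $\epsilon$ gives $\|a\|^2/d>1-\delta$ for large $d$. ∎

## Appendix E. Proof of Theorem 4

Here $R$ and $F$ are evaluated at $a=0$. Let $u_k$ be the grade boundaries, and put $f_k=F(u_k)$ and $w_k=\phi(Q(u_k))$. Let $\theta_{ik}=\mathbb P(I=i\mid\text{grade }k)$. Since $\mathbb E[W\mathbf 1\{U>u_k\}]=w_k$, summation by parts gives
$$\frac{\partial J_\omega}{\partial a_i}(0)=2\sum_k(\theta_{i,k+1}-\theta_{ik})\big(\omega w_k-(1-\omega)f_k\big). \tag{12}$$

**Part (a).** There is one boundary, and $f_1>0$ by (9). By (12), $a=0$ is a minimizer at $\lambda^*=f_1/w_1\in(0,\infty)$. Moreover, $R+\lambda^*W$ has mean zero in each grade. So the fitted bias $X/(1+\lambda^*)$ has the correct grade means $m_k=\mathbb E[W\mid\text{grade }k]$.

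The distance term in $J$ has the form $\min_t\sum_i g_i(a_i-t)$. Each $g_i$ is strictly convex and coercive, because the noise has full support and each course awards both grades. Thus every $J_\omega$ has a unique minimizer $a(\omega)$ with coordinate sum zero.

The split halves each course–grade cell up to $O(1)$ students, so Lemma 6 also applies to the training data. By convexity and compactness of $[0,1]$, the centered values of $a$ from the training fit and the full fit both converge to $a(\omega)$, uniformly in $\omega$.

By symmetry within grades, all validation students of grade $k$ receive the same interpolated bias $\tilde\beta_k$. It is a weighted average of the two grade means of the fitted training biases, with weight $O(1/n)$ on the other grade. Up to a term independent of $\lambda$, the validation error is therefore
$$\sum_{i,k}\hat p_{ik}\,(\bar W^{\rm val}_{ik}+a_i-\tilde\beta_k)^2,$$
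where $\hat p_{ik}\to p_{ik}/d>0$ and $\bar W^{\rm val}_{ik}\to m_k$.

Along $\lambda_n\to\lambda^*$, the training fit and its threshold converge, so $a\to0$ and $\tilde\beta_k\to m_k$. The displayed sum then tends to zero, and so it also does at $\lambda_{\rm cv}$. This forces $a_i-a_{i'}\to0$ for the training fit at $\lambda_{\rm cv}$, and hence for the full fit.

Finally, for every $\lambda$ the full fit has $\sum_v\hat B_v=0$. The average of $a$ is thus minus the grand mean of $W$, which tends to zero.

**Part (b).** Place the boundaries at $Q(u_1)=0$ and $Q(u_2)=q$. Put $s=\sqrt{1+\eta^2}>1$. We show that $f_1/w_1\ne f_2/w_2$ for large $q$.

As $q\to\infty$, the projection of $W$ converges to its projection for the two-grade scheme split at zero. Indeed, the three-grade cones are contained in the two-grade cone. The two-grade projection is approximated within them by truncating it at $q$ and setting it to $q$ on the top grade. The two-grade threshold is zero by symmetry, so
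$$f_1\to\mathbb E[W_+\mathbf 1\{U<\tfrac12\}]=\tfrac12\left(\mathbb EW_+-\mathbb E[W\mathbf 1\{U>\tfrac12\}]\right)=\tfrac12(s-1)w_1.$$

For $f_2$, fix $s'\in(1,s)$ and apply (9). If $t\ge s'q$, then
$$f_2\ge s'q(1-\Phi(q))-\phi(q)=(s'-1-o(1))w_2.$$
If $t<s'q$, then
$$f_2\ge\mathbb P(W>s'q+1,\ 0<Q(U)<q)\ge e^{-(s'/s)^2q^2/2-O(q)}\gg w_2.$$
Here we used that $W\sim\mathcal N(0,s^2)$ and that $Q(U)$, given $W$, is normal with mean $W/s^2$ and variance below one. Hence $\liminf f_2/w_2\ge s-1$.

Fix $q$ so large that $(f_1,f_2)$ and $(w_1,w_2)$ are linearly independent. Choose small $\Delta_1,\Delta_2$ with
$$\sum_k\Delta_kw_k>0>\sum_k\Delta_kf_k.$$
Choose $\theta_{2k}\in(0,1)$ with these increments and with $\mathbb P(I=2)=1/2$. The scheme is positive, and (12) with $i=2$ is strictly positive for every $\omega\in[0,1]$. The set of all minimizers is closed and omits zero, so $J$ avoids some $\rho>0$. Apply Lemma 6. ∎

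## Appendix F. Proof of Theorem 5

Call $(1,j)$ and $(2,j)$ partners. Classify the training students by their course and by whether their partner is in training. Each of the four classes has size $n/4+o_P(n)$, since each splitting coin affects only two students. Condition on the split, which is independent of the ratings.

Let $\beta_i$ be the mean fitted bias among the training students of course $i$, and let $\Delta=\beta_2-\beta_1$. Stationarity says that $\hat x_i+\beta_i$ is that course's mean training rating. By nonexpansiveness of $\Pi$, the centered fitted biases have root mean square $O_P(1)+|\Delta|$.

**Interpolation.** Generate a uniform linear extension by drawing independent uniforms and sorting them within each pair of partners. Positions in the two courses have densities $h_1(u)=2(1-u)$ and $h_2(u)=2u$.

Condition on a validation student's position $u$. The other pairs are independent, and each has probability $O(n^{-2})$ of placing both members within $O(1/n)$ of $u$. The nearby students, rescaled by $n$, therefore converge to a Poisson process with independent class labels. The nearest training student belongs to a given class of course $i$ with probability $h_i(u)/4+o(1)$. Within a class the weights are equal by symmetry, except for the student's own partner, whose weight is $o(1)$.

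Since $\int h_i^2=4/3$ and $\int h_1h_2=2/3$, the interpolated bias in course $i$ is
$$\tfrac23\beta_i+\tfrac13\beta_{3-i},$$
up to root mean square error $o_P(1+|\Delta|)$. The mean squared validation error is consequently
$$V_n+\Delta^2/9+o_P(1+\Delta^2), \tag{13}$$
where $V_n$ does not depend on $\lambda$.

**Selection.** At $\lambda=\infty$ we have $\Delta=0$. For fixed finite $\lambda$, equation (3) on the training data gives
$$\sum_{j:\ \text{both partners in training}}(y_{1j}-y_{2j})_+=\lambda n\Delta/2 .$$
Here $y_{1j}-y_{2j}=\xi_j-\Delta+o_P(1)$, where the $\xi_j$ are i.i.d., centered and nondegenerate. For small $|\Delta|$, the left side divided by $n$ is bounded below by a positive constant with probability tending to one. Hence $|\Delta|$ is bounded away from zero in probability.

By (13) and the finiteness of $\Lambda$, we get $\mathbb P(\lambda_{\rm cv}=\infty)\to1$. The minimum and maximum of two standard normals have means $\mp1/\sqrt\pi$, so the error of the sample mean tends to $1/\pi$. ∎
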